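# Safety Filters as Dampers and Motors: Passive Joints Under Backstepping Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backstepping control barrier function (CBF) built on the actuated coordinates of a robot ignores its passive joints. This paper asks what the associated safety filter does to their energy. We consider frictionless robots with revolute passive joints, unbounded inputs, and a compact constraint on the actuated coordinates. Suppose that the inertia of the passive joints is independent of the actuated coordinates, and that every nontrivial free motion of these joints loads the locked actuators. Then, for every nominal controller of subquadratic growth, the standard filter brings the passive speed from any large initial value $\omega_0$ below a fixed bound in time $O(\sqrt{\omega_0})$. For the pendulum on a cart we compute the exact asymptotic rate, which shows that this order is optimal. The filter can also act as a motor. With zero nominal input, a large passive speed can grow like $t^2$ for a robot violating the inertia assumption, and exponentially for a gantry whose output is changed by a linear map.

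## I. Introduction

Control barrier functions turn a state constraint into a safety filter, which corrects a nominal input as little as possible [1]. For underactuated robots, Cohen, Cosner, and Ames [2] construct such functions by applying backstepping [3] to an output with a well-defined relative degree. They observe that the actuated coordinates always form such an output. Related constructions are available on manifolds and for quadrotor-like systems [4], [5]. The safe set in [2] places no bound on the passive velocities, however, and the zero dynamics are left there for future work.

One approach to internal dynamics is through minimum phase conditions. Choi et al. [6] show that a filter can make internal states diverge. They also give conditions, based on exponential stability or stabilizability of the internal dynamics, under which some safe input keeps the state bounded. As they point out, this does not cover an arbitrary nominal command. For linear plants with affine constraints, the behavior of the filtered loop has been related to the zeros of the constraint [7], [8]. The zero dynamics of a frictionless robot with locked actuators are nonlinear and conservative, and these results do not determine how its filtered loop behaves.

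A second approach is through energy. Califano and coauthors [9], [10] compute the instantaneous power of a filter. They show that it is nonpositive for CBFs that subtract the kinetic energy, such as those in [11], and that other CBFs can be designed to inject energy. The CBF of [2] does not involve the energy, and the power of its filter can have either sign.

In this paper, we ask whether this filter removes energy from the passive joints over time or supplies it. Throughout, the robot is frictionless, its passive joints are revolute, its inputs are unbounded, and the output constraint is compact. Our contributions are as follows.

- When the passive inertia is independent of the actuated coordinates and a *visibility* condition holds, we prove uniform ultimate boundedness for all nominal controllers below a small quadratic growth bound. The settling time is $O(\sqrt{\omega_0})$ (Theorem 1). For gradient virtual controllers, nominal controllers of linear growth, and no potential forces, we identify exactly where visibility is needed (Theorem 2).
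- For two-joint robots whose reaction force changes sign at simple zeros, we compute the asymptotic rate of change of a large passive speed near an attracting zero of the virtual controller (Theorem 3). This shows that the settling time above is sharp, and that the inertia assumption cannot be dropped.
- For one passive joint with a nonvanishing reaction and an inertia matrix independent of the output, we give a criterion for exponential spin-up (Theorem 4). A linear change of output can turn a damper into such a motor.

Visibility is an observability condition of the kind used in damping control by Jurdjevic and Quinn [12]. The momentum coordinates below are standard for systems with moving constraints [13], and Sec. IV uses the classical idea of averaging [14]. All estimates are proved directly.

**Notation.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $s_+=\max\{s,0\}$, and let $\langle\cdot\rangle$ be the mean over $\mathbb T$. Positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend on the robot and the filter design, but not on the trajectory or the nominal controller. We write $X\asymp Y$ if $cY\le X\le CY$.

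## II. Preliminaries and Problem Formulation

Consider a robot with configuration $q=(y,\theta)\in\mathbb R^m\times\mathbb T^r$ and dynamics
$$
D(q)\ddot q+b(q,\dot q)+G(q)=Bu,\qquad D=\begin{bmatrix}D_{11}&D_{12}\\D_{21}&D_{22}\end{bmatrix},\quad B=\begin{bmatrix}I_m\\0\end{bmatrix}.\tag{1}
$$
Here $D$ is smooth, symmetric and positive definite, $b=(b_1,b_2)$ is its Coriolis vector, $G$ is smooth, and $u\in\mathbb R^m$. The output $y$ has the positive definite decoupling matrix $A=B^\top D^{-1}B$.

Let $\psi$ be smooth, with $\mathcal C_1=\{y:\psi(y)\ge0\}$ nonempty and compact. Fix $\mu>0$, a smooth extended class $\mathcal K_\infty$ function $\alpha$, and a smooth virtual controller $k$ satisfying $\nabla\psi^\top k>-\alpha(\psi)$ on a neighborhood of $\mathcal C_1$. The CBF of [2] and its safe set are
$$
h=\psi(y)-\tfrac1{2\mu}\|e\|^2,\qquad e=\dot y-k(y),\qquad\mathcal S=\{h\ge0\}.\tag{2}
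$$
On $\mathcal S$, the quantities $y,\dot y,e$ are bounded, while $\dot\theta$ is arbitrary.

Let the nominal controller $k_{\rm d}(t,q,\dot q)$ be continuous, and locally Lipschitz in the state. The filter applies $u=k_{\rm d}+w$, where $w$ minimizes $w^\top R(q)w$ subject to $\dot h\ge-\alpha(h)$. The weight $R$ is smooth, symmetric and positive definite. The standard filter, used in [2], has $R=I_m$.

Write $\dot e=\Phi+Aw$, so that $\Phi$ is the value of $\dot e$ under the nominal input. The filter constraint reads
$$
e^\top\dot e\le\beta:=\mu\big[\nabla\psi^\top(k+e)+\alpha(h)\big].
$$
Since $\beta>0$ at $e=0$, compactness gives $\beta_0,\beta_1,e_0>0$ with $e_0^2\le\beta_0/4$ such that, on $\mathcal S$,
$$
|\beta|\le\beta_1,\qquad \beta\ge\beta_0\ \text{ whenever }\|e\|\le e_0.\tag{3}
$$
The filter is given by
$$
w=-\nu R^{-1}Ae,\qquad\nu=\frac{(e^\top\Phi-\beta)_+}{e^\top AR^{-1}Ae},\qquad e^\top\dot e=\min\{e^\top\Phi,\beta\},\tag{4}
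$$
with $\nu=0$ at $e=0$. It is locally Lipschitz and renders $\mathcal S$ forward invariant. We call it *active* when $\nu>0$. All trajectories below start in $\mathcal S$.

We measure the passive speed by
$$
\omega=\sqrt{1+2H},\qquad H=\tfrac12p^\top D_{22}^{-1}p,\qquad p=D_{21}\dot y+D_{22}\dot\theta,
$$
so that $\omega\asymp1+\|\dot\theta\|$ on $\mathcal S$. A *locked motion* at $y$ is a solution of Hamilton's equations for $H$ with $y$ fixed. Equivalently, it solves $D_{22}\theta''+b_2(q,(0,\theta'))=0$. It exerts on the actuators the *reaction* $F(q,\theta')$, where
$$
F(q,v)=D_{12}D_{22}^{-1}b_2(q,(0,v))-b_1(q,(0,v)).
$$
This is quadratic in $v$. Along a locked motion, the Euler–Lagrange equations give
$$
F=\tfrac12\partial_y\big(\theta'^\top D_{22}\theta'\big)-(D_{12}\theta')'.\tag{5}
$$

**Definition 1.** A point $y$ is *visible* if no nonconstant locked motion at $y$ has $F\equiv0$ on $[0,\infty)$.

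The visible points form an open set. Indeed, motions with $F\equiv0$ can be rescaled to have $H=1$, and their limits are again such motions.

**Definition 2.** The passive joints are *distal* if $D_{22}$ is independent of $y$. The weight is *compatible* if $R^{-1}A+AR^{-1}$ is positive definite on $\mathcal C_1\times\mathbb T^r$.

The passive joints of a fixed-base kinematic tree are distal whenever no actuated joint lies beyond a passive one. The weight $R=I_m$ is compatible. So is $R=A$, which is the weight of Gauss's principle of least constraint. Our goal is to determine the long-time behavior of $\omega$.

## III. Safety Filters as Dampers

In this section, we show that the filter dissipates energy at high speed. The mechanism is an asymmetry in (4): $\|e\|^2$ may fall arbitrarily fast, but can rise only at a bounded rate. A reaction of size $\omega^2$ that keeps its direction for a time $1/\omega$ therefore builds an error of size $\omega^{-1/2}$, which the filter opposes. The resulting power, of order $\omega^{3/2}$, exceeds that of gravity. Three lemmas make this precise.

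**Lemma 1.** *Every trajectory exists for all $t\ge0$. For some constant $C_0$, it satisfies*
$$
|\dot\omega|\le C_0\omega,\qquad \Phi=A\big(F(q,D_{22}^{-1}p)+k_{\rm d}\big)+O(\omega).\tag{6}
$$
*Let $\kappa=\exp(C_0)$ and fix $L>0$. If $\Omega\ge1$ and $\omega(t_0)\le\kappa\Omega$, then the curve $s\mapsto(y,\theta,p/\Omega)(t_0+s/\Omega)$, $s\in[0,L]$, stays within $O(1/\Omega)$ of the locked motion with the same initial value.*

*Proof.* Since $y$ and $\dot y$ are bounded, the definition of $p$ and the second row of (1) give
$$
\dot y=O(1),\qquad\dot\theta=\partial_pH+O(1),\qquad\dot p=-\partial_\theta H+O(\omega).\tag{7}
$$
The cubic terms in $\dot H$ cancel, so $\dot H=O(\omega^2)$. This proves the bound on $\dot\omega$ and excludes finite escape. Eliminating $\ddot\theta$ from (1) gives the formula for $\Phi$. After rescaling, (7) differs from the locked equations by $O(1/\Omega)$ on a fixed compact set. Grönwall's inequality gives the last claim. ∎

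The next lemma describes the response of the filter to a large push of nearly constant direction.

**Lemma 2.** *There is $\eta>0$ such that the following holds for any $\delta,\ell>0$ and all sufficiently large $\Omega$. Suppose that $\|\Phi-\phi n\|\le\eta\phi$ on an interval $\mathcal I$ of length $3\ell/\Omega$, where $n$ is a constant unit vector and $\phi\ge\delta\Omega^2$ is constant. Then, on the last third of $\mathcal I$,*
$$
n^\top e>0,\qquad\|e\|\ge\sqrt{\beta_0\ell/\Omega},\qquad e^\top\Phi-\beta\ge\tfrac12\eta\delta\Omega^2\|e\|.\tag{8}
$$
*In particular, the filter is active there.*

*Proof.* By (4), $\|Aw\|\le C_1(e^\top\Phi-\beta)_+/\|e\|$ for $e\ne0$ and some constant $C_1$. By (3), $-\beta\le\beta_1\|e\|/e_0$. Set
$$
\eta=\min\{1/10,\ 1/(8+24C_1)\},\qquad\rho=n^\top e-2\eta\|e\|.
$$
Where $\rho<0$, we have $e\ne0$ and $e^\top\Phi\le3\eta\phi\|e\|$. For large $\Omega$, it follows that
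$$
\|\dot e-\phi n\|\le(1+3C_1)\eta\phi+C_1\beta_1/e_0\le\phi/4,
$$
and hence $\dot\rho\ge\frac34\phi-\frac52\eta\phi\ge\phi/2$. As $\rho$ is bounded, it becomes nonnegative within time $O(1/\phi)$ and remains so. Thus, on the last two thirds of $\mathcal I$,
$$
n^\top e\ge2\eta\|e\|,\qquad e^\top\Phi\ge\eta\phi\|e\|.
$$

Let $e_1=\sqrt{\beta_0\ell/\Omega}$, which is at most $e_0$ for large $\Omega$. On this part of $\mathcal I$, whenever $0<\|e\|\le e_1$, equations (3) and (4) give
$$
\tfrac{d}{dt}\|e\|\ge\min\{\eta\phi,\beta_0/e_1\}=\beta_0/e_1.
$$
At $e=0$ the right derivative is $\|\Phi\|$, which obeys the same bound. So $\|e\|$ reaches $e_1$ within time $e_1^2/\beta_0=\ell/\Omega$ and cannot fall below it afterwards. Finally, $\beta_1\le\frac12\eta\delta\Omega^2e_1$ for large $\Omega$, which gives the last inequality in (8). ∎

Define the dissipation $d=-w^\top e$. For a compatible weight, (4) implies
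$$
d=\nu\,e^\top R^{-1}Ae\ge c\,(e^\top\Phi-\beta)_+\ge0.\tag{9}
$$

**Lemma 3.** *Let $K\subseteq\mathcal C_1$ be a compact set of visible points. There are $\epsilon_0,\Omega_0,c,C>0$ with the following property. Suppose that $\Omega=\omega(t_0)\ge\Omega_0$, and that $y\in K$ and $\|k_{\rm d}\|\le\epsilon_0\Omega^2$ on $[t_0,t_0+\tau]$, where $0<\tau\le1$.*

*(i) If the weight is compatible, then*
$$
\int_{t_0}^{t_0+\tau}d\,dt\ \ge\ c\,\Omega^2\int_{t_0}^{t_0+\tau}\big(\|e\|+\Omega^{-1/2}\big)\,dt-C\Omega.\tag{10}
$$

*(ii) Suppose that $\tau=1$ and that $F(q,v)\ne0$ whenever $y\in K$ and $v\ne0$. Then, for any weight, the filter is active and $\|e\|\ge e_0$ on $[t_0+\frac12,t_0+1]$.*

*Proof.* For large $\Omega$, the bound (6) keeps $(y,\theta,p/\Omega)$ in the compact set
$$
Z=\{y\in K,\ 1/(2\kappa)\le\sqrt{2H}\le\kappa\},
$$
which is invariant under locked motion. For $j\in\mathbb N$, consider the points of $Z$ whose locked motion satisfies $\max_{[0,j]}\|AF\|>1/j$. By visibility, these sets form an increasing open cover of $Z$. Hence there are $L>1$ and $\delta>0$ such that every locked motion in $Z$ has $\|AF\|\ge\delta$ at some time $s_*\le L-1$. Choose $\ell\le1/3$ so that $AF$ varies by at most $\eta\delta/2$ in time $3\ell$ along these motions.

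Consider any window of length $L/\Omega$ in $[t_0,t_0+\tau]$. By Lemma 1, $\Phi/\Omega^2$ differs there from $AF$ along a locked motion in $Z$ by $O(\epsilon_0+1/\Omega)$. Choose $\epsilon_0$ and $\Omega_0$ to make this error at most $\eta\delta/2$. The window then contains an interval $\mathcal I$ to which Lemma 2 applies, with $\phi n=\Omega^2AF|_{s=s_*}$.

For (i), divide $[t_0,t_0+\tau]$ into consecutive windows, the last possibly shorter. Let $\mathcal J$ be a full window and $\mathcal J'$ its successor. Take $t$ in the last third of $\mathcal I\subseteq\mathcal J$ and $t'\in\mathcal J'$. By (4) and (8),
$$
\|e(t')\|^2\le\|e(t)\|^2+4\beta_1L/\Omega\le C\|e(t)\|^2.
$$
Thus $\|e(t)\|\ge c(\max_{\mathcal J'}\|e\|+\Omega^{-1/2})$, and (8) and (9) yield
$$
\int_{\mathcal J}d\,dt\ge c\,\Omega^2\int_{\mathcal J'}\big(\|e\|+\Omega^{-1/2}\big)\,dt.
$$
Sum over all windows that have a successor. Only the first window is missing on the right, and its contribution would be $O(\Omega)$. This proves (10).

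For (ii), $\|AF\|$ has a positive minimum on $Z$, so we may take $s_*=0$. Lemma 2 then applies to every subinterval of length $3\ell/\Omega$, and the filter is active from $t_0+\frac14$ onwards. From then on, $\frac d{dt}\|e\|^2\ge2\beta_0$ whenever $\|e\|\le e_0$. The claim follows because $e_0^2\le\beta_0/4$. ∎

We now state the main result.

**Theorem 1.** *Suppose that the passive joints are distal, the weight is compatible, and every point of $\mathcal C_1$ is visible. There are $\epsilon,c,C>0$ such that, for each $M\ge0$, there is $\bar\omega$ with the following property. If $\|k_{\rm d}\|\le M+\epsilon\|\dot\theta\|^2$ on $\mathcal S$ at all times, then every trajectory satisfies*
$$
\sqrt{\omega(t)}\le\max\big\{C\sqrt{\omega(0)}-ct,\ \sqrt{\bar\omega}\big\},\qquad t\ge0.\tag{11}
$$
*If also $F(q,v)\ne0$ whenever $y\in\mathcal C_1$ and $v\ne0$, then $\omega(t)\le\max\{C\omega(0)\exp(-ct),\bar\omega\}$.*

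*Proof.* Let $E=\frac12\dot q^\top D\dot q$ and $P=D_{11}\dot y+D_{12}\dot\theta$. We use the kinetic energy relative to the virtual velocity,
$$
V=1+\frac12\begin{bmatrix}e\\\dot\theta\end{bmatrix}^{\!\top}\!D\begin{bmatrix}e\\\dot\theta\end{bmatrix}=1+E-k^\top P+\tfrac12k^\top D_{11}k,
$$
which satisfies $V\asymp\omega^2$. By (1),
$$
\dot E=u^\top\dot y+O(\omega),\qquad\dot P=u+\partial_yE+O(1).
$$
Because $D_{22}$ is independent of $y$, we have $\partial_yE=O(\omega)$. Moreover, $\dot k=O(1)$, $P=O(\omega)$ and $\dot D_{11}=O(\omega)$. Therefore
$$
\dot V=u^\top e+O(\omega)=-d+k_{\rm d}^\top e+O(\omega).\tag{12}
$$

For an integer $j\ge0$, put $V_j=V(j)$ and $\Omega=\omega(j)$. If $\Omega$ exceeds a threshold depending on $M$ and $\epsilon$, then $\|k_{\rm d}\|\le C\epsilon\Omega^2$ on $[j,j+1]$. Fix $\epsilon$ so small that Lemma 3 applies with $K=\mathcal C_1$, and that $\int k_{\rm d}^\top e\,dt$ is at most half the term containing $\|e\|$ in (10). After enlarging the threshold,
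$$
V_{j+1}-V_j\le-c\,\Omega^2\int_j^{j+1}\|e\|\,dt-c\,\Omega^{3/2}.\tag{13}
$$
In particular, $V_{j+1}\le V_j-cV_j^{3/4}$. Concavity of the fourth root then gives $V_{j+1}^{1/4}\le V_j^{1/4}-c$. If $\Omega$ is below the threshold, (6) gives $V_{j+1}\le\bar V$, where $\bar V$ depends on $M$. By induction,
$$
V_j^{1/4}\le\max\{V_0^{1/4}-cj,\ \bar V^{1/4}\}.
$$
Using (6) between integer times, together with $\omega(0)\ge1$, proves (11).

Under the additional assumption, Lemma 3(ii) bounds the integral in (13) below by $e_0/2$. Hence $V_{j+1}\le(1-c)V_j$ above the threshold, and the same induction gives the exponential bound. ∎

Theorem 1 covers every bounded command, including one chosen to excite resonance, and every fixed PD law. It requires no tuning of $\mu$, $\alpha$ or $k$.

The Sontag-type virtual controller of [2, Lemma 1] is a nonnegative multiple of $\nabla\psi$. For such controllers, visibility matters only on the set
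$$
\mathcal C_0=\{y\in\mathcal C_1:\|k(y)\|^2\le2\mu\psi(y)\},
$$
where the output can be at rest within $\mathcal S$. This set contains the maximizers of $\psi$.

**Theorem 2.** *Suppose that the passive joints are distal, the weight is compatible, and $k=\varphi\nabla\psi$ with $\varphi\ge0$ continuous.*

*(i) If every point of $\mathcal C_0$ is visible, then for each $M$ the estimate (11) holds, with common constants, for all nominal controllers satisfying $\|k_{\rm d}\|\le M(1+\|\dot\theta\|)$ on $\mathcal S$.*

*(ii) If some point of $\mathcal C_0$ is not visible, $G=0$ and $k_{\rm d}=0$, then there are trajectories on which $\omega$ is constant and arbitrarily large.*

*Thus, when $G=0$, uniform ultimate boundedness holds for every such nominal controller if and only if every point of $\mathcal C_0$ is visible.*

*Proof.* For (i), let $\gamma=\|k\|^2-2\mu\psi$. Since visibility is an open condition, there is $\sigma>0$ such that every point of $K=\{y\in\mathcal C_1:\gamma\le2\sigma\}$ is visible. On $\mathcal S$,
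$$
2\varphi\dot\psi=2k^\top\dot y=\|k\|^2+\|\dot y\|^2-\|e\|^2\ge\gamma.
$$
Hence $\dot\psi\ge c$ whenever $\gamma\ge\sigma$. As $\psi$ is bounded on $\mathcal C_1$, there is $T_0$ such that every interval of length $T_0$ contains a time $t_0$ with $\gamma\le\sigma$. Since $\dot y$ is bounded, $y$ then stays in $K$ for a fixed time $\tau\in(0,1]$.

On any interval of length $T_0+1$, choose such a $t_0$ within the first $T_0$ units of time. By (6), $\omega\asymp\Omega:=\omega(t_0)$ on the whole interval. For large $\Omega$, equations (9), (10) and (12) bound the increment of $V$ over the interval by
$$
-c\,\tau\Omega^{3/2}+C(1+M)\Omega.
$$
The first term dominates for large $\Omega$, so the induction in Theorem 1 applies with step $T_0+1$.

For (ii), take a locked motion with $F\equiv0$ at a point of $\mathcal C_0$, run at any speed. It solves (1) with $u=0$. Along it $h$ is constant and nonnegative, so the filter leaves $k_{\rm d}=0$ unchanged, and $H$ is conserved. ∎

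Some restriction on the growth of $k_{\rm d}$ is necessary. The nominal controller that enforces $\ddot y=0$ grows at most quadratically, and it passes through the filter unchanged when $y$ rests in $\mathcal C_0$. If $G$ is a gradient, the total energy is then conserved. So $\epsilon$ in Theorem 1 cannot be arbitrary.

## IV. Robots with One Passive Joint

We now take $r=1$ and compute the effect of the filter, without assuming distal joints or a compatible weight. For each $y$, reparametrize $\theta$ proportionally to the arc length of $D_{22}$. This preserves $y$, $u$, the form of (1), and the filter. We may therefore assume that $D_{22}=J(y)$. By (5),
$$
F=f(y,\theta)v^2,\qquad f=\tfrac12\nabla J-\partial_\theta D_{12},\qquad\langle f\rangle=\tfrac12\nabla J.
$$
On $\mathcal S$, the passive dynamics become
$$
\dot\theta=p/J+O(1),\qquad\dot p=-(f-\langle f\rangle)^\top(k+e)\,\dot\theta+O(1).\tag{14}
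$$

First let $m=1$. Let $y_*$ be an interior point of $\mathcal C_1$ such that $(y-y_*)k(y)<0$ for all nearby $y\ne y_*$. Suppose that $f_*=f(y_*,\cdot)$ has a zero and that all its zeros are simple. Let $\theta^-$ denote the last zero at or before $\theta$, and define
$$
a(\theta)=\operatorname{sgn}f_*(\theta)\,\sqrt{\theta-\theta^-},\qquad
\Lambda=\frac{\sqrt{\beta_*/2}}{J_*}\,\big\langle(f_*-\langle f_*\rangle)\,a\big\rangle,\tag{15}
$$
where $\beta_*=\mu\alpha(\psi(y_*))$ and $J_*=J(y_*)$. For $p>0$, put $z=\sqrt{p/J_*}$.

**Theorem 3.** *Under these assumptions, for any $\epsilon,M>0$ there are $\varrho,z_0>0$ with the following property. Suppose that $|k_{\rm d}|\le M(1+|\dot\theta|)$ on $\mathcal S$, that $|y(0)-y_*|\le\varrho/2$, and that $z\ge z_0$ on $[0,t]$. Then*
$$
|z(t)-z(0)+\Lambda t|\le\epsilon(1+t).\tag{16}
$$
*If $\Lambda<0$, then under any such nominal controller, every trajectory with $y(0)$ sufficiently close to $y_*$ and $\dot\theta(0)>0$ sufficiently large satisfies $\dot\theta(t)/t^2\to\Lambda^2$.*

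*Proof.* We first find the limiting shape of $e$. Consider a sequence of trajectories, with nominal controllers obeying the stated bound, and times $t_0$ such that
$$
y(t_0)\to y_*,\qquad\theta(t_0)\to\theta_0,\qquad\Omega:=z(t_0)^2\to\infty.
$$
By (6) and (14), the next two revolutions take time $O(1/\Omega)$. During them, $y$ changes by $O(1/\Omega)$ and $p$ by $O(1)$. Thus $\dot\theta/\Omega\to1$ and $\Phi/\Omega^2\to A(y_*,\theta)f_*(\theta)$ uniformly.

Take a compact interval in $(\theta_0,\theta_0+4\pi)$ containing no zero of $f_*$. Lemma 2 applies to short intervals ending at each of its points. So, eventually, the filter is active there and $e$ has the sign of $f_*$. Consequently, $e$ vanishes within angular distance $o(1)$ of each zero of $f_*$ in $(\theta_0,\theta_0+4\pi)$.

At least one such zero lies in $(\theta_0,\theta_0+2\pi)$, because $f_*$ has at least two zeros on $\mathbb T$. By (4), we eventually have $\frac d{d\theta}(\Omega e^2)\le3\beta_1$. Hence $\Omega e^2\le12\pi\beta_1$ after the first zero of $e$, and in particular throughout the second revolution.

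Fix $\theta\in(\theta_0+2\pi,\theta_0+4\pi)$ with $f_*(\theta)\ne0$, and a small $\varsigma>0$. Eventually $\Omega e^2\le6\beta_1\varsigma$ at $\theta^-+\varsigma$. On $[\theta^-+\varsigma,\theta]$ the filter is active and $e\to0$, so
$$
\tfrac d{d\theta}(\Omega e^2)=2\beta\,\Omega/\dot\theta\to2\beta_*
$$
uniformly. Letting $\varsigma\to0$ shows that $\sqrt\Omega\,e\to\sqrt{2\beta_*}\,a$, boundedly and almost everywhere on the second revolution.

By (14), the increment of $z$ over this revolution is
$$
\Delta z=-\frac1{2J_*}\oint\frac{(f-\langle f\rangle)(k+e)}{z}\,d\theta+O(\Omega^{-3/2}).
$$
In the term containing $k$, freezing $y$ and $z$ causes an error $O(\Omega^{-3/2})$, and the frozen integral is zero. Bounded convergence in the term containing $e$ gives $\Omega\Delta z\to-2\pi\Lambda$. The duration of the revolution satisfies $\Omega\Delta t\to2\pi$.

The sequence was arbitrary and $\mathbb T$ is compact. Hence there are $\varrho,z_0$ such that, whenever $|y(t_0)-y_*|\le\varrho$ and $z(t_0)\ge z_0$, the second revolution after $t_0$ satisfies
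$$
|e|\le\sqrt{12\pi\beta_1}\,/z(t_0),\qquad|\Delta z+\Lambda\Delta t|\le\epsilon\Delta t.\tag{17}
$$
Shrink $\varrho$ so that $k$ points towards $y_*$ for $0<|y-y_*|\le\varrho$. Enlarge $z_0$ so that the bound on $|e|$ in (17) is smaller than both $|k(y_*\pm\varrho)|$. Enlarge it further so that, during any revolution starting with $z\ge z_0$, the quantities $y$ and $z+\Lambda t$ change by less than $\varrho/2$ and $\epsilon/2$, respectively.

Then $|y-y_*|\le\varrho$ during the first revolution. This persists by induction over revolutions, since $\dot y=k+e$ points inward at $y_*\pm\varrho$. Summing (17), and adding the first revolution and the last incomplete one, proves (16).

Now let $\Lambda<0$. Take $\epsilon<\min\{1,|\Lambda|\}$ and $z(0)>z_0+1$. By (16), $z$ never reaches $z_0$ and tends to infinity. Then (17) gives $e\to0$, and $\dot y=k+e$ gives $y\to y_*$. We may therefore reapply (16) from later times with arbitrarily small $\epsilon$, obtaining $z(t)/t\to|\Lambda|$. Equation (14) completes the proof. ∎

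With several actuators, the reaction can rotate without vanishing. The weight then determines the direction in which the output yields.

**Theorem 4.** *Let $r=1$, let $D$ be independent of $y$ with $D_{22}=J$ constant, and suppose that $f=-\partial_\theta D_{12}$ is nowhere zero. Let $R$ be constant and $k_{\rm d}=0$. Define*
$$
n(\theta)=\frac{A^{-1}Rf}{\|A^{-1}Rf\|},\qquad\lambda=\langle f^\top n\rangle.
$$
*If $\lambda<0$, there is $c>0$ such that every trajectory with $\omega(0)$ sufficiently large satisfies $\omega(t)\ge c\,\omega(0)\exp(ct)$ for all $t\ge0$.*

*Proof.* Let $\Omega=\omega(t_0)$ be large, and work on $\mathcal I=[t_0+\frac12,t_0+1]$. By Lemma 3(ii), $\nu>0$, $\|e\|\ge e_0$ and $e^\top\dot e=\beta$ there. Hence $\frac d{dt}\|e\|=O(1)$, while $\nu$ and $\dot e$ are $O(\Omega^2)$.

Put $N=AR^{-1}A$ and $\zeta=(p/J)^2A^{-1}Rf$. Then $\|\zeta\|\asymp\Omega^2$ and $\dot\zeta=O(\Omega^3)$. By (4) and (6),
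$$
N^{-1}\dot e=\zeta-\nu e+O(\Omega).\tag{18}
$$
Multiply by $\dot e^\top$ and integrate, treating the term $\dot e^\top\zeta$ by parts:
$$
\int_{\mathcal I}\dot e^\top N^{-1}\dot e\,dt=\big[e^\top\zeta\big]_{\partial\mathcal I}-\int_{\mathcal I}\big(e^\top\dot\zeta+\nu\beta\big)\,dt+O(\Omega^3)=O(\Omega^3).
$$
Thus $\int_{\mathcal I}\|\dot e\|\,dt=O(\Omega^{3/2})$. Equation (18) also gives
$$
\Big\|\frac e{\|e\|}-n\Big\|\le\frac{2\|\nu e-\zeta\|}{\|\zeta\|}\le C\,\frac{\|\dot e\|+\Omega}{\Omega^2},
$$
so that $\int_{\mathcal I}\big\|e-\|e\|n\big\|\,dt=O(\Omega^{-1/2})$.

Next, let $\chi(\theta)$ be smooth with zero mean, and let $\xi(t)$ and $\dot\xi(t)$ be $O(1)$. Inserting $1=J\dot\theta/p+O(1/\Omega)$ and integrating by parts, with $\dot p=O(\Omega)$, gives
$$
\int_{\mathcal I}\chi(\theta)\,\xi\,dt=O(1/\Omega).
$$
Apply this to the components of $f$ against those of $k$, and to $f^\top n-\lambda$ against $\|e\|$. By (14), $\frac d{dt}\ln|p|=-f^\top(k+e)/J+O(1/\Omega)$. The increment of $\ln|p|$ over $\mathcal I$ is therefore
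$$
-\frac\lambda J\int_{\mathcal I}\|e\|\,dt+O(\Omega^{-1/2})\ \ge\ \frac{|\lambda|e_0}{4J}
$$
for large $\Omega$. Since $\omega(\frac12)\ge\omega(0)/\kappa$, this applies inductively at $t_0=0,\frac12,1,\dots$. The bound (6) covers intermediate times. ∎

## V. Examples

### A. Pendulum on a Cart

The cart and pendulum of [2] have $D_{12}=m_pl\cos\theta$ and $D_{22}=m_pl^2$, so $f=m_pl\sin\theta$. The pendulum is distal and every cart position is visible. Theorem 1 therefore applies when the cart is confined to a bounded track. It applies equally to the Pendubot and the Furuta pendulum with the actuated angle confined to an interval, since there $D_{22}$ is constant and $D_{12}$ varies with $\theta$.

Take $\psi=y_{\max}^2-y^2$ and the Sontag-type virtual controller. Theorem 3 holds at $y_*=0$, with
$$
\Lambda=\frac{\sqrt{\mu\alpha(y_{\max}^2)}}{\sqrt2\,\pi l}\int_0^\pi\sqrt s\,\sin s\,ds\ \approx\ 0.548\,\frac{\sqrt{\mu\alpha(y_{\max}^2)}}{l}.
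$$
Near the center of the track, the square root of a large spin rate thus falls linearly in time to leading order. The slope is independent of both masses, of gravity, and of any nominal controller of linear growth. In particular, the settling time in (11) has the optimal order.

### B. Several Pendulums on a Cart

Mount $r$ separate pendulums on the cart, with masses $m_i$ and lengths $l_i$. Along a locked motion,
$$
F=\sum_im_il_iv_i^2\sin(\theta_i(0)+v_is).
$$
This vanishes identically exactly when the terms sharing each nonzero frequency $|v_i|$ cancel. Their phases are arbitrary, so a group can cancel exactly when its largest $m_il_i$ is at most the sum of the others.

Visibility therefore holds if and only if each $m_il_i$, in increasing order, exceeds the sum of its predecessors. For two pendulums in a horizontal plane, the uniform ultimate boundedness in Theorem 2 holds if and only if $m_1l_1\ne m_2l_2$.

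### C. A Two-Joint Motor

Start from $f_*=\frac12+\cos\theta$. Its positive arc is longer than its negative arc, so $\langle a\rangle>0$. Add to $f_*$ a large multiple of a smooth nonnegative bump supported in the part of the positive arc where $a<\langle a\rangle$. This leaves $a$ unchanged and makes
$$
\big\langle(f_*-\langle f_*\rangle)a\big\rangle=\big\langle f_*(a-\langle a\rangle)\big\rangle<0.
$$
The resulting profile is realized at $y_*=0$ by the positive definite inertia matrix with
$$
D_{22}=\exp(2\langle f_*\rangle y),\qquad D_{12}=\int_0^\theta\big(\langle f_*\rangle-f_*(s)\big)\,ds,\qquad D_{11}=1+\frac{D_{12}^2}{D_{22}}.
$$
Every $y$ is visible, since $f(y,\cdot)$ is nonconstant. Take $\psi=1-y^2$, the Sontag-type virtual controller, the standard filter, $G=0$ and $k_{\rm d}=0$. Theorem 3 gives $\dot\theta\sim\Lambda^2t^2$ from an open set of safe initial states. Hence the distal assumption cannot be removed from Theorem 1.

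### D. Gantry with an Unbalanced Rotor

Consider a planar gantry with position $x\in\mathbb R^2$ and forces $u_x$, carrying a slightly unbalanced rotor on a nearly horizontal axis. With $\xi_1=(1,1)^\top$, $\xi_2=(-1,1)^\top$ and small $\varepsilon>0$, let
$$
D_{11}=\operatorname{diag}(2,1),\qquad D_{22}=1,\qquad D_{12}=\varepsilon(\xi_1\cos\theta-\varepsilon\xi_2\sin\theta).
$$
The reaction profile $f_x=\varepsilon(\xi_1\sin\theta+\varepsilon\xi_2\cos\theta)$ never vanishes. Let $k_{\rm d}=0$ and let the filter minimize $\|u_x\|^2$. With the output $y=x$, Theorem 1 shows that a fast rotor slows exponentially.

Now describe the same constraint set using the output
$$
y=Tx,\qquad T^{-\top}=\begin{bmatrix}3&-4\\0&1\end{bmatrix},
$$
which also has relative degree two everywhere. In these coordinates $u=T^{-\top}u_x$, so the same cost has weight $R=TT^\top$. Let $A_x$ be the original decoupling matrix. Then $f=T^{-\top}f_x$ and $A^{-1}Rf=T^{-\top}A_x^{-1}f_x$. Since $A_x^{-1}\to D_{11}$ as $\varepsilon\to0$, bounded convergence gives
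$$
\frac\lambda\varepsilon\ \to\ \frac2\pi\,\frac{(T^{-\top}\xi_1)^\top T^{-\top}D_{11}\xi_1}{\|T^{-\top}D_{11}\xi_1\|}=-\frac2{\pi\sqrt5}.
$$
By Theorem 4, a fast rotor now accelerates exponentially, although the output constraint is never violated. Choosing the weight $R=A$ restores exponential damping with the same CBF.

## VI. Conclusions

We studied the energy that the backstepping safety filter of [2] exchanges with passive revolute joints under a compact output constraint. With distal joints, visibility and a compatible weight, the filter bounds velocities that its CBF ignores, for all nominal controllers below a small quadratic growth bound. Without distal joints or a compatible weight, it can drive those velocities to infinity. The analysis allows transient forces of order $\omega^2$. Input limits, unbounded constraint sets, and outputs that depend on the passive coordinates remain open.
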